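# An Exact Criterion for Black-Box Reductions between Polyhedral Label-Noise Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to handle instance-dependent label noise is to transform it into a simpler noise and call a learner built for the latter. We determine when this can be done. A noise model specifies, for each class, a polytope of permitted distributions on a finite set of annotations. The polytopes of the target model are assumed disjoint. We give a finite linear-programming criterion on a pair of models, in one version for relabeling and filtering and another for signed loss correction.

If the criterion holds, alternating linear corrections with splits by a learned proxy label turns any distribution-free solver for the target noise into a learner for the source noise, with a constant number of calls. If it fails, every black-box reduction needs exponentially many examples or calls to get error noticeably below 1/2. For problems that may carry side information, the signed criterion is also necessary without the black-box restriction: unconditionally for statistical queries, and under the decisional Diffie–Hellman assumption for polynomial time.

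It follows that, with one noisy label per example, no model with any instance dependence has an efficient black-box reduction to invertible class-dependent noise. We also separate every two Massart noise rates below 1/2 in statistical query complexity, without side information, using a number of classes that depends on the rates.

## 1. Introduction

Zhu, Liu and Liu [1] proposed to learn under instance-dependent label noise (IDN) by first removing the instance dependence and then applying a method for class-dependent noise. Their Covariance-Assisted Learning (CAL) does this when certain covariances involving the Bayes optimal labels are given. In practice these are estimated from a proxy label. The proxy is learned from the same noisy data, and the guarantee depends on its quality.

This leaves a basic question: *from noisy data alone, which label noise can be transformed into which?* A transformation might filter, relabel, correct losses, estimate statistics of any order, and retrain many times. We show that two operations, both present in CAL, already achieve everything that an efficient black-box transformation can. They are linear correction of labels and conditioning on a learned proxy.

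Our contributions, for polyhedral noise models and targets with disjoint classes, are as follows.

1. We characterize the pairs of models for which one round of calls to the target solver suffices (Theorem 1).
2. We characterize the pairs for which any efficient black-box reduction exists (Theorems 2 and 3). Either a constant number of calls suffices or the cost is exponential. Some pairs provably need a proxy stage.
3. For problems with side information, we remove the black-box restriction from the signed version. This is unconditional for statistical query (SQ) learners, and uses the decisional Diffie–Hellman (DDH) assumption for polynomial-time learners (Theorem 4).
4. We evaluate the criterion for standard models. Single-label IDN never reduces to invertible class-dependent noise, and binary models with two-sided instance dependence are ordered, under signed correction, by one explicit number (Corollaries 1 and 2). With enough classes, Massart rates form a strict SQ hierarchy for ordinary concept classes (Theorem 5).

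We do not prove that the general criterion is necessary when both the black-box restriction and side information are removed.

### 1.1 Related Works

**Transforming the noise.** Invertible class-dependent noise can be undone in expectation, in statistical queries [2] or in losses [3, 4]. Peer loss [5] avoids knowing the rates. Noise that is constant on the parts of a known partition reduces to uniform noise [6]. Part-dependent noise [7] places the transition matrix in the convex hull of finitely many matrices, which motivates our polytopes. These works give sufficient conditions.

**Hardness for particular models.** Halfspaces are efficiently learnable under uniform noise [8], but learning them to optimal error under Massart noise is hard for SQ learners and under lattice assumptions [9, 10, 11]. Singular class-dependent noise can make multiclass linear classification SQ-hard [12]. These results concern natural concept classes, so for their particular pairs they say more than our general converse. We know of no earlier criterion covering all pairs.

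**Comparing channels.** Blackwell [13] ordered single, known channels by their statistical value; see [14] for label noise. In our setting the noise varies with the instance, and the obstruction is computational. Gopalan, Prabhakaran and Tankala [15] relate instance-dependent channels to losses by convex duality, for a fixed data distribution.

**Borrowed techniques.** Our hard solver releases its secret only when its input passes a statistical test. This idea comes from computational wiretap coding [16]. Adversarial oracles also appear in lower bounds for Massart boosting [17]. The SQ lower bounds use the correlation argument of [18].

## 2. Preliminaries

There are $K\ge2$ classes, and $f(X)\in[K]$ is the Bayes optimal label of the instance $X$. The distribution of $X$ is arbitrary. The error of a classifier $h$ is $\mathbb P(h(X)\ne f(X))$. Unmarked norms are Euclidean. Noise models are fixed, and constants may depend on them.

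**Noise models.** A noise model $\mathcal N$ consists of a finite annotation alphabet $A$ and nonempty rational polytopes $C_1,\dots,C_K$ of distributions on $A$. Data *obey* $\mathcal N$ if
$$\mathbb P(\widetilde Y=\cdot\mid X)\in C_{f(X)}.$$
The dependence on $X$ is otherwise arbitrary. For class-dependent noise, each $C_i$ is a point. For Massart noise $\mathrm{Mas}_K(\eta)$, we have $A=[K]$ and $C_i=\{q:q(i)\ge1-\eta\}$.

A *type* $t$ is a class $c(t)$ together with a vertex $q_t$ of $C_{c(t)}$. Let $\mathcal T$ be the set of types. A set of types is *mixed* if it contains at least two classes.

The target model $\mathcal M$ has alphabet $B$ and pairwise disjoint polytopes $G_1,\dots,G_K$. Let $\Gamma_i=\{wg:w\ge0,\ g\in G_i\}$.

**Solvers.** A weighted example is a pair $(X,V)$ with $V\in\Lambda$ and $\|V\|_1\le1$. It represents the loss $\sum_bV_b\,\ell(h(X),b)$. We treat two interfaces together:

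- The *positive* interface, $\Lambda=\mathbb R_+^B$, describes relabeling, filtering and reweighting.
- The *signed* interface, $\Lambda=\mathbb R^B$, also describes backward loss correction and the per-example loss of CAL.

An *$\mathcal M$-source* for $f$ is a distribution with $\mathbb E[V\mid X]\in\Gamma_{f(X)}$. Its weight is $w(X)=\mathbf 1^\top\mathbb E[V\mid X]$. An *$\mathcal M$-solver* for a class $\mathcal F$ takes $\varepsilon\in(0,1)$ and $m(\varepsilon)$ independent draws from any $\mathcal M$-source for any $f\in\mathcal F$. It returns $h$ with
$$\mathbb E\big[w(X)\,\mathbb 1\{h(X)\ne f(X)\}\big]\le\varepsilon,$$
where the expectation includes training. On other inputs it returns some classifier.

A positive solver is an ordinary learner for $\mathcal M$ when given one-hot vectors. Conversely, an ordinary learner gives a positive solver with polynomial overhead: keep each example with probability $\|V\|_1$ and draw its label in proportion to $V$. If $\mathbb E[w]\le\varepsilon$, any output is acceptable.

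**Statistical queries.** An SQ learner is a deterministic algorithm that receives expectations of $[-1,1]$-valued functions up to a tolerance. It is *efficient* if it reaches error $\varepsilon$ with query count and inverse tolerance polynomial in the input length and $1/\varepsilon$. Such a learner gives a signed solver, by answering a query $\phi$ with an estimate of
$$\mathbb E\Big[\sum_bV_b\,\phi(X,b)\Big]\Big/\ \mathbb E[w].\tag{1}$$

**Side information.** In a problem with side information, each concept also has a channel $W$. Every training example carries $U\sim W(\cdot\mid X)$, independent of its annotation given $X$. Classifiers see only $X$.

**Goal.** A *black-box reduction* receives examples obeying $\mathcal N$, may call an $\mathcal M$-solver on any inputs, and knows nothing else about $f$. Its *cost* is the number of examples plus the number of calls. It is *nonadaptive* if it fixes all calls before seeing any answer. Our black-box lower bounds allow unlimited computation and full access to the truth tables of returned classifiers.

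## 3. Insufficiency of a Single Correction

### 3.1 Corrections and the Types They Keep

A *correction* is a matrix $R\in\mathbb R^{B\times A}$ with columns in $\Lambda$. It replaces annotation $a$ by the column $Re_a$. It is *valid on* $S\subseteq\mathcal T$ if
$$Rq_t\in\Gamma_{c(t)}\qquad\text{for all }t\in S.$$
A valid correction may down-weight a type all the way to zero. Define
$$\mathrm{Keep}(S)=\{t\in S:\ Rq_t\ne0\text{ for some correction }R\text{ valid on }S\}.$$

A sum of valid corrections is valid and keeps every type that any summand keeps. So one valid correction $R_S$ keeps all of $\mathrm{Keep}(S)$, and linear programming finds it. We scale its columns to have $\ell_1$-norm at most one.

An *$S$-distribution* is a law of $(X,\tau,\widetilde Y)$ in which the unobserved type $\tau$ lies in $S$, $c(\tau)=f(X)$, and $\widetilde Y\sim q_\tau$ given $(X,\tau)$.

**Lemma 1 (Effect of a correction).** Data obeying $\mathcal N$ are the observed part of a $\mathcal T$-distribution. Under any $S$-distribution, $(X,R_Se_{\widetilde Y})$ is an $\mathcal M$-source with
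$$w(X)\ge w_0\,\mathbb P(\tau\in\mathrm{Keep}(S)\mid X),$$
for a constant $w_0\in(0,1]$.

### 3.2 What One Round Can Do

**Theorem 1 (Nonadaptive reductions).** Fix either interface.

(a) If $\mathrm{Keep}(\mathcal T)=\mathcal T$, one call on $m(w_0\varepsilon)$ examples gives expected error at most $\varepsilon$.

(b) Otherwise, for each $n$ there is a random instance on which every nonadaptive reduction of cost $Q$ has expected error at least $1/|\mathcal T|-O(Q^22^{-n})$. The instance consists of $f:\{0,1\}^n\to[K]$, data obeying $\mathcal N$, and an $\mathcal M$-solver for $\{f\}$ with $m(\varepsilon)=O(n/\varepsilon^5)$.

Part (a) follows from Lemma 1. Part (b) is proved in Appendix B.2.

**Example (Ambiguous grades).** Take three ordered classes, with clean labels as the target.

- Class 1 is annotated "1" or "1-or-2".
- Class 2 is annotated "1-or-2" or "2-or-3".
- Class 3 is annotated "3" or "2-or-3".

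In each case the first option has an instance-dependent probability in $[1/3,2/3]$. The two types of class $i$ span the coordinates of its two annotations, so a correction valid on $\mathcal T$ sends both annotations into $\mathbb Re_i$. Each ambiguous annotation is therefore sent to zero. Class 2 is never kept, and one round fails.

Two rounds succeed. First learn a proxy from the unambiguous annotations, so that it is right on classes 1 and 3. Where it predicts 1, class 3 is absent, and "2-or-3" becomes a clean label for class 2. The region where it predicts 3 is symmetric.

## 4. Proxy-Assisted Reduction

### 4.1 The Criterion

For a fixed interface, write $\mathcal N\preceq\mathcal M$ if
$$\boxed{\ \mathrm{Keep}(S)\text{ is mixed for every mixed }S\subseteq\mathcal T.\ }$$
When the interface matters, we write $\preceq_+$ or $\preceq_\pm$. The first implies the second.

### 4.2 The Algorithm

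Suppose a proxy is correct on the kept types. Where it predicts $j$, the only types left are
$$S_j=\{t\in S:\ t\notin\mathrm{Keep}(S)\ \text{ or }\ c(t)=j\}.$$
If $\mathrm{Keep}(S)$ is mixed, every $S_j$ is strictly smaller than $S$.

**Algorithm 1: Learn$(S)$**

1. If $S$ is not mixed, return its class as a constant classifier (any class if $S$ is empty).
2. Correct the annotations by $R_S$ and call the solver to obtain a proxy $g$.
3. For each $j$, run Learn$(S_j)$ on fresh examples with $g(X)=j$, using their original annotations. Call the result $h_j$.
4. Return $x\mapsto h_{g(x)}(x)$.

**Theorem 2 (Sufficiency).** Suppose $\mathcal N\preceq\mathcal M$. For every problem, with or without side information, and every $\mathcal M$-solver for it, Learn$(\mathcal T)$ reaches expected error $\varepsilon$ under $\mathcal N$ with at most $K^{|\mathcal T|}$ calls. It preserves polynomial sample size and polynomial time. If $\mathcal N\preceq_\pm\mathcal M$, efficient SQ learnability under $\mathcal M$ also implies efficient SQ learnability under $\mathcal N$.

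The proof is in Appendix B.1. The polynomial's degree may depend on the two models.

### 4.3 No Other Reduction Does More

**Theorem 3 (Necessity).** Fix either interface and suppose $\mathcal N\not\preceq\mathcal M$. For each $n$ there is a random instance of the form in Theorem 1(b), without side information, on which every black-box reduction of cost $Q$ has expected error at least
$$\tfrac12-O(Q^22^{-n}).$$

The reduction here may be adaptive, and each weight it submits may depend on the whole dataset. The proof in Appendix B.2 shows that, averaged over the hidden types, any such call still acts as a single linear correction.

### 4.4 Beyond Black-Box Reductions

Failure of the signed criterion has a second-order certificate. It is a score that has zero covariance with the annotation under one source distribution, but is positively correlated with the labels of every target source that gives weight to two classes.

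**Lemma 2 (Covariance certificate).** In the signed interface, suppose all types in $\mathrm{Keep}(S)$ have class $j_0$. Let $\lambda$ be a strictly positive rational distribution on $S$. There are rational vectors $z_t\in[-1,1]^B$ and a constant $\gamma>0$ such that
$$\sum_{t\in S}\lambda_tz_tq_t^\top=0,\tag{2}$$
$$\langle z_t,v\rangle\ge\gamma\,\mathbb 1\{c(t)\ne j_0\}\,\mathbf 1^\top v\qquad(t\in S,\ v\in\Gamma_{c(t)}).\tag{3}$$

**Theorem 4 (Necessity with side information).** Suppose $\mathcal N\not\preceq_\pm\mathcal M$.

(a) Some problem with side information and input length $O(n)$ is efficiently SQ learnable under $\mathcal M$. Under $\mathcal N$, for large $n$, $2^{n/8}$ queries of tolerance $2^{-n/8}$ cannot guarantee error below $1/2-2^{-n/8}$.

(b) Assuming DDH, some problem with side information and polynomial-time computable concepts has a polynomial-time signed $\mathcal M$-solver. Under $\mathcal N$, no polynomial-time learner guarantees expected error $1/2-1/\mathrm{poly}(n)$.

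See Appendix B.3. By Theorems 2 and 4(a), $\mathcal N\preceq_\pm\mathcal M$ holds exactly when efficient SQ learnability transfers from $\mathcal M$ to $\mathcal N$ for all problems with side information.

## 5. Consequences for Common Noise Models

### 5.1 Reducing to Class-Dependent Noise

**Corollary 1 (One noisy label).** Let $A=B=[K]$, and let $\mathcal M$ be class-dependent with an invertible transition matrix. Then $\mathcal N\preceq_\pm\mathcal M$ if and only if $\mathcal N$ is itself class-dependent with an invertible matrix.

So even an arbitrarily small variation in one row of the transition matrix rules out an efficient black-box reduction. This is consistent with [1], whose exact transformation takes the Bayes-label covariances as input. It shows that no black-box proxy stage can replace that input in general.

Richer annotations change the answer. The next two examples have clean labels as the target and use the signed interface.

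**A decoy answer.** Add an option that is never correct. With an instance-dependent probability $\rho(X)\le\bar\rho<1$, the annotator guesses uniformly among all $K+1$ options. Otherwise the annotator is correct. The classical correction for guessing, $R=[\,I\mid-\mathbf 1\,]$, maps the annotation law to $(1-\rho(X))e_{f(X)}$. One call suffices.

**Repeated labels.** In a binary problem, let each instance receive $k$ independent labels, each positive with probability $u(X)$. The annotation is the number of positive labels. On the two classes, $u(X)$ lies in known rational sets $U_-\subset[0,\frac12)$ and $U_+\subset(\frac12,1]$, each of size $r$. The criterion holds exactly when $k\ge r$.

If $k\ge r$, the unbiased estimators of $\prod_{v\in U_-}(u-v)$ and $\prod_{v\in U_+}(v-u)$ form a correction that keeps every type. If $k<r$, the binomial laws of either class span $\mathbb R^{k+1}$, so only $R=0$ is valid. In particular, noise with two rates per class, as in the two-part example of [1, Section 3.3], requires exactly two labels.

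### 5.2 Ordering Binary Noise Models

Let the flip rates $e_\pm(X)$ range over intervals $[e_\pm-\epsilon_\pm,\ e_\pm+\epsilon_\pm]\subseteq[0,1]$, with $\epsilon_++\epsilon_-<1-e_+-e_-$. Here $\epsilon_\pm$ bound pointwise deviations, whereas [1] bounds mean deviations. Define
$$\kappa=\frac{4\epsilon_+\epsilon_-}{(1-e_+-e_-)^2-(\epsilon_+-\epsilon_-)^2}.$$

**Corollary 2 (Binary models).** For two such models, $\mathcal N\preceq_\pm\mathcal M$ implies $\kappa(\mathcal N)\le\kappa(\mathcal M)$. The converse holds if $\kappa(\mathcal M)>0$.

Binary Massart noise has $\kappa=\eta^2/(1-\eta)^2$. For example, flip rates in $[0.3,0.4]$ are equivalent to flip rates in $[0,0.25]$, since both give $\kappa=1/9$.

### 5.3 A Strict Hierarchy of Massart Rates

**Corollary 3.** For every $K\ge2$ and rational $0\le\eta'<\eta<1/2$, we have $\mathrm{Mas}_K(\eta)\not\preceq_\pm\mathrm{Mas}_K(\eta')$.

With enough classes, this separation needs neither black boxes nor side information.

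**Theorem 5 (Ordinary concept classes).** For all $0\le\eta'<\eta<1/2$ there are a constant $K$ and classes $\mathcal F_n$ of functions $\{0,1\}^n\to[K]$ with the following properties for large $n$.

- Under $\mathrm{Mas}_K(\eta')$, the class is efficiently SQ learnable for every distribution.
- Under $\mathrm{Mas}_K(\eta)$, $2^{n/8}$ queries of tolerance $2^{-n/8}$ cannot guarantee error $1/5$.

The classes are constructed at random in Appendix B.4. The theorem concerns query complexity, not running time.

## 6. Conclusions

For polyhedral noise models and targets with disjoint classes, efficient black-box transformation is decided by one finite criterion. Whenever it is possible, linear corrections and learned proxies accomplish it. With one noisy label, instance dependence cannot be removed in this way, although small changes to the annotation process can make it removable. It remains open whether the criterion is necessary for all algorithms on ordinary concept classes, and in particular whether Theorem 5 holds with $K=2$.

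# Appendix

## A. Proofs of Lemmas

### A.1 Proof of Lemma 1

Triangulate each $C_i$. This writes $\mathbb P(\widetilde Y=\cdot\mid X)$ measurably as a mixture of vertices of $C_{f(X)}$. Let $\tau$ be the mixture component.

Under an $S$-distribution,
$$\mathbb E[R_Se_{\widetilde Y}\mid X]=\sum_t\mathbb P(\tau=t\mid X)\,R_Sq_t\in\Gamma_{f(X)}.$$
Take $w_0$ to be the least of $1$ and the finitely many positive numbers $\mathbf 1^\top R_Sq_t$ with $t\in\mathrm{Keep}(S)$. ∎

### A.2 Proof of Lemma 2

In $(\mathbb R^B)^S$, consider the subspace $\mathcal L=\{(Rq_t)_t:R\in\mathbb R^{B\times A}\}$ and the polyhedral cone $\Gamma=\prod_t\Gamma_{c(t)}$. Put $u_t=\mathbb 1\{c(t)\ne j_0\}\mathbf 1$. By hypothesis, $u$ is orthogonal to $\mathcal L\cap\Gamma$.

Farkas' lemma gives $(\mathcal L\cap\Gamma)^*=\mathcal L^\perp+\Gamma^*$, where the star denotes the dual cone. Since $-u$ belongs to the left side, there is $\zeta\in\mathcal L^\perp$ with $\zeta-u\in\Gamma^*$. The system is rational, so $\zeta$ can be taken rational.

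Thus $\sum_t\zeta_tq_t^\top=0$, and $\langle\zeta_t,v\rangle\ge\langle u_t,v\rangle\ge0$ on $\Gamma_{c(t)}$. Set $z_t=\gamma\zeta_t/\lambda_t$ for a small rational $\gamma>0$. ∎

## B. Proofs of Theorems

We use two elementary facts.

**Binomial bound.** For integers $N,r\ge1$,
$$p\,\mathbb P(\mathrm{Bin}(N,p)<r)\le r/N.\tag{4}$$
This follows by summing $p\,\mathbb P(\mathrm{Bin}(N,p)=k)=\frac{k+1}{N+1}\mathbb P(\mathrm{Bin}(N+1,p)=k+1)$ over $k<r$.

**Correlation bound.** Let vectors $\psi_s$ in an inner product space satisfy $\|\psi_s\|^2\le C$ and $|\langle\psi_s,\psi_{s'}\rangle|\le2^{-n/3}$ for $s\ne s'$. Suppose $\|\phi\|\le1$ and $M$ indices have $|\langle\phi,\psi_s\rangle|>2^{-n/8}$. Cauchy–Schwarz, applied to their signed sum, gives
$$M^22^{-n/4}\le MC+M^22^{-n/3}.$$
Hence $M=O(2^{n/4})$.

Now suppose distributions $P_s$ have densities $1+\psi_s$ relative to $P_0$, with these bounds in $L^2(P_0)$. Answer a learner's $2^{n/8}$ queries according to $P_0$. The answers are within tolerance $2^{-n/8}$ for all but $O(2^{3n/8})$ indices. The learner returns the same classifier for all the remaining indices.

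### B.1 Proof of Theorem 2

We show by induction on $|S|$ that Learn$(S)$ reaches expected error $\varepsilon$ on every $S$-distribution, using some number $n_S(\varepsilon)$ of examples. The unmixed case is immediate. For mixed $S$, every $S_j$ is smaller. Put
$$n'=\max\{1,\max_jn_{S_j}(\varepsilon/4)\},\qquad N=\lceil4Kn'/\varepsilon\rceil,\qquad\delta=\varepsilon/(4N).$$

**The proxy.** Call the solver with accuracy $w_0\delta$. Let $E$ be the event $\{\tau\in\mathrm{Keep}(S),\ g(X)\ne f(X)\}$, and let $\beta$ be its probability given $g$. Lemma 1 gives $\mathbb E\beta\le\delta$.

**The recursion.** Draw $N$ fresh examples. If at least $n'$ of them have $g(X)=j$, run Learn$(S_j)$ at accuracy $\varepsilon/4$ on the first $n'$. Otherwise set $h_j\equiv j$.

Fix $g$ with $\beta<1$, and let $D'$ be the data distribution conditioned on the complement of $E$. Under $D'$, conditioning further on $g(X)=j$ gives an $S_j$-distribution. Both conditionings involve only $(X,\tau)$, so they preserve the conditional laws of the annotation and the side information.

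Let $p_j=D'(g(X)=j)$. If the $N$ examples and the test point came from $D'$, then by (4) the expected error would be at most
$$\frac\varepsilon4+\sum_jp_j\,\mathbb P(\mathrm{Bin}(N,p_j)<n')\le\frac\varepsilon4+\frac{Kn'}N\le\frac\varepsilon2.$$
The real $N+1$ draws can be coupled with these except with probability $(N+1)\beta$. The bound $\varepsilon/2+(N+1)\beta$ also holds trivially when $\beta=1$. Averaging over $g$ gives error at most $\varepsilon/2+(N+1)\delta\le\varepsilon$.

We have $n_S(\varepsilon)=m(w_0\delta)+N$. The recursion has branching $K$ and depth less than $|\mathcal T|$, which gives the bounds on calls, samples and time.

**Statistical queries.** Use the same induction. Let $\rho\le1$ be a tolerance sufficient for the recursive learners at accuracy $\varepsilon/4$, and let $\delta$ be a small constant multiple of $\varepsilon\rho/K$.

Estimate $\mathbb E[w]$ within $w_0\delta/4$. If the estimate is at most $w_0\delta/2$, every $g$ has $\beta\le\delta$. Otherwise $\mathbb E[w]\ge w_0\delta/4$, and (1) simulates the target learner with inverse-polynomial tolerance. Running it at accuracy $w_0\delta$ again gives $\beta\le\delta$.

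Estimate the mass of each region $\{g=j\}$ within $\varepsilon/(8K)$, and ignore regions with estimate below $\varepsilon/(4K)$. On any other region, a conditional expectation is a ratio of two queries. It differs from its value under $D'$ by $O(K\delta/\varepsilon)\le\rho/2$, so the recursive queries can be answered within $\rho$. The total error is at most $\varepsilon/2+\varepsilon/4+O(\delta)\le\varepsilon$. ∎

### B.2 Proofs of Theorems 1(b) and 3

We choose mixed sets $S'\subseteq S$ such that $\mathrm{Keep}(S)\cap S'$ is not mixed, and a strictly positive distribution $\lambda$ on $S$.

- For Theorem 3, let $S'=S$ violate the criterion, and let $\lambda$ give equal mass to each class present.
- For Theorem 1(b), let $S=\mathcal T$ and let $\lambda$ be uniform. Let $S'$ consist of one type outside $\mathrm{Keep}(\mathcal T)$ and one type of another class.

**The instance.** For each $x\in\{0,1\}^n$, draw $\tau(x)\sim\lambda$ independently and put $f(x)=c(\tau(x))$. The data have uniform $X$ and $\widetilde Y\sim q_{\tau(X)}$. Let $Z=\{x:\tau(x)\in S'\}$.

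**Two constants.** Hoffman's bound [19] says that the distance to the solution set of a feasible finite system of linear inequalities is at most a constant times the largest violation. Hence there is a constant $L$ such that, for every correction $R$, some correction $R'$ valid on $S$ satisfies
$$\max_{t\in S}\|\lambda_t(R-R')q_t\|\le L\max_{t\in S}\mathrm{dist}(\lambda_tRq_t,\Gamma_{c(t)}).\tag{5}$$

Let $\sigma=\min_{i\ne j}\min_{g\in G_i}\mathrm{dist}(g,\Gamma_j)$, which is positive by disjointness. Let $\mathrm{near}(v)$ be the index of a cone $\Gamma_j$ nearest to $v$, with a fixed rule for ties. The triangle inequality gives
$$\bar v\in\Gamma_i,\quad\mathrm{near}(v)\ne i\quad\Longrightarrow\quad\mathbf 1^\top\bar v\le2\|v-\bar v\|/\sigma.\tag{6}$$

**The solver.** Given $\varepsilon$, set $\xi=c_1\varepsilon$ for a small constant $c_1$, and
$$\theta=(2L+2)\xi,\qquad r=\lceil\xi^{-2}\rceil,\qquad m=\lceil(r+1)|B|n/\xi^3\rceil.$$
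The solver takes two lists of $m$ weighted examples, and returns a constant classifier on malformed input. Let $H$ be the set of points that occur at least $r$ times in the first list. For the second list $(x_k,v_k)$, let $\hat p(x)$ be the frequency of $x$, and put
$$\hat V_t=\frac1m\sum_{k:\ x_k\notin H,\ \tau(x_k)=t}v_k.$$
The solver returns $f$ if three tests pass:

- (T1) $\sum_{x\notin H}\hat p(x)^2\le\xi^2/(|B|n)$.
- (T2) $\mathrm{dist}(\hat V_t,\Gamma_{c(t)})\le\xi$ for all $t\in S$.
- (T3) The set $\{t\in S':\|\hat V_t\|\ge\theta\}$ is mixed.

Otherwise it returns the following classifier $h_0$.

- Outside $Z$, it equals $f$.
- At $x\in Z\cap H$, it applies $\mathrm{near}$ to the mean first-list vector at $x$.
- On $Z\setminus H$, it equals $\mathrm{near}(\sum_{t\in S'}\hat V_t)$.

Note that $h_0$ depends only on the input, the set $Z$, and the values of $f$ outside $Z$.

**The solver is correct on every $\mathcal M$-source.** Fix $\tau$. Given the first-list instances, the mean vector at $x\in H$ has expected distance at most $r^{-1/2}\le\xi$ from $\mathbb E[V\mid X=x]$. By (6), the expected weighted error on $H$ is at most $2\xi/\sigma$.

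Write $p(x)=\mathbb P(X=x)$. By (4),
$$\mathbb E\sum_{x\notin H}\hat p(x)^2\le\frac1m+\sum_xp(x)^2\,\mathbb P(x\notin H)\le\frac{r+1}m.$$
By Markov's inequality, (T1) fails with probability at most $\xi$.

Given the first list, the mean $\bar V_t$ of $\hat V_t$ lies in $\Gamma_{c(t)}$, and $\sum_t\mathbb E\|\hat V_t-\bar V_t\|^2\le1/m$. So, except with probability $\xi$, all these distances are at most $\xi$, and then (T2) holds.

Exclude these two failure events. If (T3) holds, the error is zero. Otherwise there is a class $j$ such that $\|\hat V_t\|<\theta$ for all $t\in S'$ with $c(t)\ne j$. These types have total weight $O(\theta)$ outside $H$. Moreover, $\sum_{t\in S'}\hat V_t$ is within $|S|\theta$ of
$$\sum_{t\in S',\,c(t)=j}\bar V_t\in\Gamma_j.$$
By (6), either $h_0=j$ on $Z\setminus H$, or class $j$ also has weight $O(\theta)$ there.

The total expected weighted error is $O(\xi)$, which is at most $\varepsilon$ for small $c_1$. The sample size is $2m=O(n/\varepsilon^5)$.

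**Source data cannot pass the tests.** Draw one annotation $y(x)\sim q_{\tau(x)}$ for every $x$, and serve examples from this table. This changes the experiment only if two examples share an instance, which has probability at most $Q^22^{-n}$.

Let $\bar q=\sum_t\lambda_tq_t$. Given the table, the types are independent, and
$$\mathbb P(\tau(x)=t\mid y)=\lambda_tq_t(y(x))/\bar q(y(x)).$$
Consider any call determined by the table and independent coins, and condition on both. Define $R$ by
$$Re_a=\frac1{m\,\bar q(a)}\sum_{k:\ x_k\notin H,\ y(x_k)=a}v_k,$$
with a zero column if $\bar q(a)=0$. Its columns lie in $\Lambda$, and the conditional mean of $\hat V_t$ is exactly $\lambda_tRq_t$.

Test (T1) does not involve the types. Suppose it holds. Each coordinate of $\hat V_t$ is a sum over $x\notin H$ of independent variables with ranges at most $\hat p(x)$. Hoeffding's inequality gives
$$\max_t\|\hat V_t-\lambda_tRq_t\|\le\xi$$
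except with probability $2|S||B|e^{-2n}$.

If (T2) also holds, (5) gives a valid $R'$ with $\|\hat V_t-\lambda_tR'q_t\|\le(2L+1)\xi<\theta$ for all $t$. Every type with $\|\hat V_t\|\ge\theta$ then belongs to $\mathrm{Keep}(S)$, so (T3) fails. The call therefore returns $h_0$ except with probability $O(e^{-2n})$, whatever accuracy it requests.

**Conclusion.** Compare with the experiment in which every call returns $h_0$. There, each call is determined by the table and the coins. For Theorem 1(b) this is nonadaptivity. For Theorem 3 it holds because $Z$ is the whole domain, so $h_0$ depends only on the input. The two experiments thus agree except with probability $O(Qe^{-2n})$.

In the comparison experiment, take a test point that is not among the examples.

- For Theorem 3, its class is independent of the reduction's view, and no class has probability above $1/2$.
- For Theorem 1(b), it lies in $Z$ with probability $2/|\mathcal T|$. Given that and the view, its class is uniform on two values.

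Both error bounds follow. ∎

### B.3 Proof of Theorem 4

Let $S$ violate the criterion. Choose a strictly positive rational $\lambda$ giving equal mass to each class present, and take $z_t,\gamma,j_0$ from Lemma 2.

Concepts are indexed by keys $s\in\{0,1\}^n$. Each has a type map $\tau_s$, specified below, and $f_s=c\circ\tau_s$. The side information is $U=(l,b,\omega)$. Here $l\in[n]$ and $b\in B$ are uniform and independent, and $\omega\in\{\pm1\}$ has conditional mean $(-1)^{s_l}z_{\tau_s(X)}(b)$.

**Learning under $\mathcal M$.** For any $\mathcal M$-source, put $\mu=\mathbb E\langle z_{\tau_s(X)},V\rangle$. Conditional independence gives
$$n|B|\,\mathbb E[\mathbb 1\{l=k\}\,\omega V_b]=(-1)^{s_k}\mu.$$
By (3), $\mu\ge\gamma\,\mathbb E[w(X)\mathbb 1\{f_s(X)\ne j_0\}]$.

Estimate these $n$ quantities within $\gamma\varepsilon/4$. If the first estimate exceeds $\gamma\varepsilon/2$ in absolute value, all signs are correct and reveal $s$. Otherwise the constant $j_0$ has weighted error at most $3\varepsilon/4$. For ordinary labels this is an efficient SQ learner. Using empirical means, with failure probability $\varepsilon/4$, it is a polynomial-time signed solver.

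**The source distribution.** In both constructions $\tau_s(X)$ will have law $\lambda$, and we take $\widetilde Y\sim q_{\tau_s(X)}$. Given $(l,b)$,
$$\mathbb P(\tau=t,\ \widetilde Y=a,\ \omega)=\tfrac12\lambda_tq_t(a)\big(1+\omega(-1)^{s_l}z_t(b)\big).\tag{7}$$
By (2), the sum over $t$ is $\bar q(a)/2$, where $\bar q=\sum_t\lambda_tq_t$. So the law of $(\widetilde Y,U)$ does not depend on $s$.

**Part (a).** Let $p$ be a common denominator of the $\lambda_t$. Fix a map $\chi:\mathbb Z_p\to S$ sending the uniform law to $\lambda$. For $s\ne0$, put $\tau_s(x)=\chi(\langle s,x\rangle)$ on $\mathbb Z_p^n$, and let $X$ be uniform.

Two distinct nonzero binary vectors have a $2\times2$ minor equal to $\pm1$. Hence the variables $\tau_s(X)$ are pairwise independent.

Let $P_0$ make $X$ independent of $(\widetilde Y,U)$, with the marginals above. By (7), the density $1+\psi_s$ of the data relative to $P_0$ is bounded by a constant. For fixed $(\widetilde Y,U)$, the function $\psi_s$ depends only on $\tau_s(X)$ and has mean zero. So the $\psi_s$ are orthogonal. By the correlation bound, the learner returns one classifier $h$ for all but $O(2^{3n/8})$ keys.

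Let $\pi$ be the class prior. The vector-valued functions $e_{f_s(X)}-\pi$ are also orthogonal. The same bound, applied to $\phi=e_{h(X)}$, shows that all but $O(2^{n/4})$ keys satisfy
$$\mathbb P(h(X)=f_s(X))\le\mathbb E\,\pi_{h(X)}+2^{-n/8}\le\tfrac12+2^{-n/8}.$$
Some key avoids both exceptional sets.

**Part (b).** We use the following consequence of [20], obtained by encoding a bit in the exponent. Under DDH there is a polynomial-time bit encryption scheme with a uniform key $s\in\{0,1\}^n$ and perfectly correct deterministic decryption, for which two oracles are computationally indistinguishable. One encrypts any requested value among $0,1,s_l,1-s_l$. The other always encrypts $0$.

Encode types by bit strings of a fixed length. An instance $x$ is a tuple of ciphertexts, and $\tau_s(x)$ is its decryption, with a fixed type for malformed inputs. In the hard distribution, $X$ encrypts a type drawn from $\lambda$.

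The first oracle lets us generate examples without knowing $s$:

1. Draw $(\widetilde Y,U)$ from its law.
2. Draw $t_0$ and $t_1$ from the conditional laws of the type in (7) for $s_l=0$ and $s_l=1$.
3. Request an encryption of $t_{s_l}$. Each of its bits is one of the four permitted values.

Train the learner on these examples, and test it on an encryption of a fresh, known $t\sim\lambda$. With the first oracle, it succeeds with its true expected accuracy. With the second, its prediction is independent of $t$, so it succeeds with probability at most $1/2$. An inverse-polynomial advantage would distinguish the oracles. ∎

### B.4 Proof of Theorem 5

We use three standard facts.

- **(G1)** The indicator of a finite union of intervals has polynomial minorants whose standard Gaussian means are arbitrarily close to its own. This follows from the Chebyshev–Markov–Stieltjes polynomials for half-lines [21].
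- **(G2)** A polynomial $F$ of degree at most $D$ in standard Gaussians satisfies $\|F\|_k\le k^{D/2}\|F\|_2$ for $k\ge2$ [22].
- **(G3)** Draw $N$ independent points, and fix a family of sets of VC dimension $v$. With probability at least $0.9$, every set of measure at most $1/N$ in the family contains $O(v\log N)$ of the points. This follows from the relative deviation bound [23].

**Construction.** Choose integers $j,K$ with $\eta'<j/K\le\eta$, and put $\alpha=(j/K-\eta')/4$. Split $\mathbb R$ into $K$ intervals of equal Gaussian measure. For $a$ in the $i$-th interval, let $J(a)=\{i,\dots,i+j-1\}$ modulo $K$.

For a standard Gaussian $G$, each label lies in $J(G)$ with probability $j/K$. By (G1), there are polynomials $z_y$ of degree at most a constant $D$ with
$$z_y(a)\le\mathbb 1\{y\in J(a)\},\qquad\mathbb Ez_y(G)\ge\eta'+3\alpha.$$

Put $\beta=n^{-D-1}$. In dimension $d=O(n/\beta^2)$, choose unit vectors $u_x$, for $x\in\{0,1\}^n$, with pairwise inner products at most $\beta$ in absolute value. Normalized random sign vectors have this property with high probability.

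For each $s\in\{0,1\}^n$, draw an independent $g_s\sim N(0,I_d)$. Then draw every $f_s(x)$ independently and uniformly from $[K]\setminus J(\langle g_s,u_x\rangle)$. Let $\mathcal F_n=\{f_s\}$.

With probability at least $0.9-o(1)$, every $\|g_s\|_\infty\le n$, and (G3) holds for the points $g_s$ and the sublevel sets of polynomials of degree at most $D$. That family has VC dimension at most $(d+1)^D$. We assume these events.

**Learning at rate $\eta'$.** By querying the probabilities of prefixes, find a set $H$ that contains all points of mass at least $\varepsilon\beta/4$, and only points of mass at least $\varepsilon\beta/8$. The labels on $H$ can be found exactly, because the correct label leads every other by conditional probability at least $1-2\eta'$.

Estimate the remaining mass within $\varepsilon/4$, and stop if the estimate is at most $\varepsilon/2$. Otherwise, let $\nu$ be the data law conditioned on $X\notin H$. Every instance has $\nu$-mass at most $\beta$. Define
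$$F(g)=\mathbb E_\nu\,z_{\widetilde Y}(\langle g,u_X\rangle).$$
For the true key $s$, every label in $J(\langle g_s,u_X\rangle)$ is wrong, so $F(g_s)\le\eta'$.

For Gaussian $g$, we have $\mathbb EF(g)\ge\eta'+3\alpha$. The Hermite expansion bounds the covariance of $z_y(\langle g,u\rangle)$ and $z_{y'}(\langle g,u'\rangle)$ by $O(|\langle u,u'\rangle|)$. Hence $\mathrm{Var}\,F(g)=O(\beta)$. By (G2) with $k=n$ and Markov's inequality,
$$\mathbb P(F(g)\le\eta'+2\alpha)\le\big(O(n^{-1/2})/\alpha\big)^n\le2^{-n}.$$
By (G3), only polynomially many keys have $F(g_s)\le\eta'+2\alpha$. This holds simultaneously for all such $\nu$.

The polynomially many coefficients of $F$ are expectations of bounded functions. Estimating them with inverse-polynomial tolerance gives $\hat F$ with $|\hat F(g_s)-F(g_s)|\le\alpha$ for all $s$. The list $\{s:\hat F(g_s)\le\eta'+\alpha\}$ has polynomial size and contains the true key.

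Estimate each candidate's noisy error under $\nu$ within $(1-2\eta')\varepsilon/2$, and use the best candidate outside $H$. Excess noisy error is at least $1-2\eta'$ times disagreement with the target, so the final error is at most $\varepsilon$.

**Hardness at rate $\eta$.** Let $X$ be uniform. With probability $j/K$, replace $f_s(X)$ by a uniform label in $J(\langle g_s,u_X\rangle)$.

Condition on all the $g_s$. Averaged over the choice of $f_s(x)$, the label law at $x$ is exactly uniform. Let $1+\psi_s$ be the density of the data relative to the uniform law on instances and labels. For $s\ne s'$, the inner product $\langle\psi_s,\psi_{s'}\rangle$ is then an average of $2^n$ independent, bounded, mean-zero terms. By Hoeffding's inequality and a union bound, all these inner products are at most $2^{-n/3}$ in absolute value with probability $1-o(1)$.

Since $K-j\ge2$, the same argument shows that any two concepts disagree on more than $2/5$ of the domain, with probability $1-o(1)$. Fix a construction with all these properties. By the correlation bound, the learner returns one classifier for all but $O(2^{3n/8})$ keys. That classifier is within $1/5$ of at most one concept. ∎

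## C. Proofs of Corollaries

### C.1 Proof of Corollary 1

Let $g_1,\dots,g_K$ be the linearly independent target laws. If $\mathcal N$ has one law $q_i$ per class and these are independent, the map $q_i\mapsto g_i$ is valid and keeps every type.

Otherwise, we find a relation $\sum_{t\in S}a_tq_t=0$ with all $a_t\ne0$, where $S$ is mixed and at most one class has several types in $S$.

- If each class has one type, take any linear relation among them.
- If some class has two types, add one type from each other class. These $K+1$ vectors in $\mathbb R^K$ are dependent. The support of a relation is mixed, because two distinct probability vectors are independent.

A correction valid on $S$ has $Rq_t=w_tg_{c(t)}$, so $\sum_ta_tw_tg_{c(t)}=0$. Independence forces $w_t=0$ for each type that is alone in its class. Hence $\mathrm{Keep}(S)$ is not mixed. ∎

### C.2 Proof of Corollary 2

Let the probability of a positive annotation range over $[a,b]$ on the negative class and $[c,d]$ on the positive class, with $b<c$. Substitution gives
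$$\kappa=\frac{b-a}{c-a}\cdot\frac{d-c}{d-b}.$$
This is a cross-ratio. It does not decrease when either interval is enlarged while the two remain disjoint. We use primes for the target model.

Suppose a correction valid on $\mathcal T$ keeps both classes. It has rank two, so it keeps every type. After normalization it acts on probabilities as a fractional linear map, sending $[a,b]$ into $[a',b']$ and $[c,d]$ into $[c',d']$. Its denominator is positive at $a$ and $d$, so the map is monotone on $[a,d]$. It preserves the cross-ratio, and therefore $\kappa\le\kappa'$.

For the converse, write $q(p)=(1-p,p)$, $u=(b-a)/(d-b)$ and $v=(d-c)/(c-a)$. Then
$$q(b)\propto q(a)+u\,q(d),\qquad q(c)\propto v\,q(a)+q(d),\qquad\kappa=uv.$$
If $uv\le u'v'$ and $u'v'>0$, choose a rational $\rho>0$ with $\rho u\le u'$ and $v/\rho\le v'$. The correction defined by $q(a)\mapsto q(a')$ and $q(d)\mapsto\rho\,q(d')$ is valid and keeps every type. ∎

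### C.3 Proof of Corollary 3

Let $S$ consist of the four types of classes 1 and 2 that are supported on labels 1 and 2. Suppose a correction valid on $S$ keeps both classes. Delete all its other rows and columns. The result is a valid correction from $\mathrm{Mas}_2(\eta)$ to $\mathrm{Mas}_2(\eta')$ that still keeps both classes. The first half of the preceding proof gives $\eta/(1-\eta)\le\eta'/(1-\eta')$, a contradiction. ∎
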